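# Half-integrality and the integrality gap of node-capacitated branching multiflows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiflows that may branch in an undirected network with integer node and edge capacities: paths are replaced by trees of degree at most $k(x)$ at each node $x$. Every terminal is assigned a subtree of a fixed tree $\Gamma$, and a flow tree is weighted by the length needed to connect the subtrees of its terminals in $\Gamma$. We prove that the maximum weight of a packing equals the minimum cost of a subtree location problem on $\Gamma$, and that a half-integral optimal packing exists. The case $k\equiv2$ is Hirai's theorem on tree-distance-weighted multiflows. We further prove that some integral packing attains $2/3$ of the fractional optimum. This ratio is best possible already for $k\equiv 2$. The location and both packings can be found in strongly polynomial time. For $k\equiv\infty$ there is an integral optimum.

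## 1 Introduction

Let $(V,E,S,b,c)$ be a *network*: an undirected graph $(V,E)$ with terminals $S\subseteq V$ and capacities $b:V\to\mathbf Z_+$ and $c:E\to\mathbf Z_+$. Let $k:V\to\{2,3,\dots\}\cup\{\infty\}$ be a *branching bound*. An *$S$-tree* is a tree $T$ in $(V,E)$ with a set $S_T\subseteq S\cap VT$ of *served* terminals, subject to the following condition. At each node $x$ of $T$, the number of incident edges of $T$, plus one if $x\in S_T$, lies between $2$ and $k(x)$. A *packing* (*branching multiflow*) gives each $S$-tree a value $\lambda(T)\ge0$ so that

$$\sum_{T:\,x\in VT}\lambda(T)\le b(x)\quad(x\in V),\qquad \sum_{T:\,e\in ET}\lambda(T)\le c(e)\quad(e\in E).$$

Let $\Gamma$ be a finite tree with unit edge-lengths. We view it as a continuous space with metric $d$. A *subtree* is a nonempty closed connected subset $F$, and $\ell(F)$ is its total length. A subtree is *integral* if it is spanned by vertices of $\Gamma$, and *half-integral* if it is spanned by vertices and midpoints of edges. Given integral subtrees $R_s$ $(s\in S)$, put

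$$\mu(A):=\min\{\ell(F)\mid F\text{ is a subtree meeting }R_s\text{ for all }s\in A\}\qquad(A\subseteq S).$$

Our problem is:

$$\text{Maximize }\ \sum_T\mu(S_T)\lambda(T)\ \text{ over all packings }\lambda. \tag{1.1}$$

**Example 1.** For $k\equiv2$, an $S$-tree is a path between two terminals, and $\mu(\{s,t\})=d(R_s,R_t)$. Up to scaling, these weights are the *tree distances*, and (1.1) is the node-capacitated multiflow problem of Hirai [9]. His main theorem gives a half-integral optimum and a min-max relation with a subtree location problem. It extends results of Lovász [16], Cherkassky [6] and Pap [18] on free multiflows. He also showed that every other weight on terminal pairs has unbounded fractionality.

**Example 2.** Let $\Gamma$ be a star whose leaves are the $R_s$. Then $\mu(A)=|A|$ for $|A|\ge2$, so each tree earns the number of terminals it serves. For $k\equiv2$ this is the free multiflow problem. For larger $k$ it is a packing problem for degree-bounded Steiner trees with freely chosen terminal sets.

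We strengthen Hirai's theorem in two ways. We extend it to all branching bounds, and we determine the worst-case loss in passing from half-integral to integral solutions. The *Steiner $k$-diameter* $\operatorname{diam}_kF$ of a subtree $F$ is the largest length of a subtree spanned by at most $k$ points of $F$. Thus $\operatorname{diam}_2$ is the diameter and $\operatorname{diam}_\infty=\ell$. The dual problem asks for a *subtree map* $F$:

$$\begin{array}{ll}\text{Min.}&\displaystyle\sum_{x\in V}b(x)\operatorname{diam}_{k(x)}F(x)+\sum_{xy\in E}c(xy)\,d(F(x),F(y))\\ \text{s.t.}&F(x)\text{ is a subtree of }\Gamma\quad(x\in V),\\&F(s)\cap R_s\ne\emptyset\quad(s\in S).\end{array}\tag{1.2}$$

**Theorem 1.1.** *Let $\mu$ be defined by a tree $\Gamma$ and integral subtrees $\{R_s\}_{s\in S}$. For every network and every branching bound $k$, the following hold.*

1. *The maximum of (1.1) equals the minimum of (1.2). The minimum is attained by half-integral subtrees, and by integral subtrees if $k$ takes only the values $2$ and $\infty$.*
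2. *Problem (1.1) has a half-integral optimal packing.*
3. *Some integral packing has value at least $2/3$ of the maximum of (1.1).*
4. *If $k\equiv\infty$, then (1.1) has an integral optimal packing.*

*The solutions in (1)–(3) can be found in strongly polynomial time.*

Here $\Gamma$ is part of the input. Its unbranched paths may also be given as single edges with integer lengths; the rounding in (1) then takes integer parts as well. Parts (2) and (3) remain true with nonnegative edge costs (Theorems 4.1 and 5.1).

For $k\equiv2$, parts (1) and (2) are the main theorem of [9]. Later work gave combinatorial algorithms for the free multiflow case [10, 11], still with paths as the flow objects. Fractional Steiner tree packing is NP-hard in general [13], so even the polynomial solvability of (1.1) needs proof once $k\ge3$. When every $R_s$ is a point, $\mu$ is a *phylogenetic diversity*. Bryant and Tupper developed tight spans for diversities [3] and related diversities to flow-cut gaps of fractional tree packings [4]. On the location side, the size cost in (1.2) interpolates between the diameter used in [9] and the total length used in classical models such as [21].

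To our knowledge, part (3) is new also for $k\equiv2$. For free multiflows the ratio $2/3$ can be read from the known decomposition into paths and odd stars; see [1]. Hirai and Pap [12] proved that the integer multiflow problem is NP-hard for every weight that is not a truncated tree metric. Part (3) gives a $2/3$-approximation algorithm for all tree distances. With the next example, it shows that the integrality gap of this class is exactly $3/2$.

**Example 3.** Fix a finite constant $k\ge2$. Let $\Gamma$ have a center with neighbors $u_1,u_2,u_3$, and attach $k-1$ leaves to each $u_i$. The network is a triangle $x_1x_2x_3$ with $k-1$ pendant terminals at each $x_i$. Their subtrees $R_s$ are the leaves at $u_i$, and all capacities are $1$.

Each triangle edge, together with all terminals at its ends, forms an $S$-tree of weight $2k$. Giving these three trees the value $1/2$ yields $3k$. This is optimal, since $F(s)=R_s$ and $F(x_i)=$ the star around $u_i$ have cost $3k$.

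In an integral packing, the star around $u_i$ contributes at most $k$ to the value. Equality requires the tree through $x_i$ to use all $k-1$ terminals there and exactly one triangle edge at $x_i$. By parity this fails for some $i$. Hence half-integrality cannot be improved to integrality for any finite $k$. For $k=2$ only one path fits, so the integral optimum is $4$ against $6$.

**Example 4.** Take $k\equiv\infty$ in Example 2. The proof of (4) gives one integral packing in which every terminal $s$ is served by as many trees as the minimum capacity of a cut, of nodes and edges, between $s$ and the other terminals. This is a node-capacitated analogue of the Lovász–Cherkassky theorem with no parity condition.

Section 2 collects preliminaries. In Section 3 we describe a facility by a *core* subtree and a radius, and solve the resulting location problem by a small linear program over boxes. Section 4 builds a half-integral packing from optimal cores. Its plan, positive costs followed by a polytope of flow supports, comes from Karzanov [14], Pap [18] and Hirai [9]; see also [2]. Section 5 obtains integral packings from matchings in an auxiliary graph with degrees $1$ and $3$. It also proves (4), by adapting a known deletion–contraction argument [5, 8]. Section 6 lists open questions.

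**Notation.** For a nonempty finite set $X\subseteq\Gamma$, let $[X]$ be the smallest subtree containing $X$. In particular, $[p,q]$ is the segment from $p$ to $q$. The set of edges at a node $x$ is $\delta x$. For a function $\zeta$ and a set $U$ we write $\zeta(U)=\sum_{e\in U}\zeta(e)$.

## 2 Preliminaries

**Normal form and costs.** Subdivide each edge $e$ by a node of capacity $c(e)$ and branching bound $2$. Attach a new pendant node $\hat s$ to each terminal $s$, and discard isolated nodes. Call the resulting graph $G$. Its nodes other than the $\hat s$ are *inner*, and they form the set $W$. Every edge has an inner end. For $x\in W$ put

$$\kappa(x):=\min\{k(x),\max\{2,|\delta x|\}\}.$$

The $S$-trees correspond to the trees $T$ in $G$, with at least one edge, in which each inner node $x$ has degree between $2$ and $\kappa(x)$. Here $S_T=\{s\mid \hat s\in VT\}$. Only inner nodes have capacities, which we again denote by $b$.

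For a cost $a:EG\to\mathbf Q_+$, the *profit* of $T$ is $\mu(S_T)-a(ET)$. The profit of a packing is the $\lambda$-weighted sum of these. For $k\equiv2$ this includes the node costs of [9]: put half the cost of a node on each incident edge of $G$.

**Steiner diameters.** Let $F$ be a subtree that is not a point. Any subtree of $F$ spanned by at most $k$ points extends to one spanned by at most $k$ leaves of $F$. In particular, $\operatorname{diam}_k[P]$ is attained by a subset of $P$.

An ordering $p_1,\dots,p_n$ of the leaves of $F$ is *greedy* if each of $p_1,p_2$ is a leaf farthest from the other, and each $p_j$ with $j\ge3$ is a leaf farthest from $[p_1,\dots,p_{j-1}]$. The first condition makes $p_1,p_2$ a diametral pair. Indeed, for leaves $p,p'$ the four-point condition gives

$$d(p,p')+d(p_1,p_2)\le\max\{d(p,p_1)+d(p',p_2),\ d(p,p_2)+d(p',p_1)\}\le2d(p_1,p_2).$$

**Lemma 2.1** (Steel [20], Pardi and Goldman [19]). *In a tree with positive edge-lengths, the first $j\ge2$ leaves of a greedy ordering span a subtree of maximum length among all subtrees spanned by $j$ leaves.*

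**Matchings.** We need a variant of a standard consequence of Edmonds' matching polytope theorem [7].

**Lemma 2.2.** *Let $H$ be a loopless multigraph with all degrees $1$ or $3$. Suppose that every edge lies on a path joining two vertices of degree $1$. For every edge-weight $w$, some matching covers all vertices of degree $3$ and has weight at least $w(EH)/3$. It can be found in strongly polynomial time.*

*Proof.* By [7], the matching polytope is given by nonnegativity, the degree inequalities, and the bound $(|X|-1)/2$ on the edges $E[X]$ inside each odd vertex set $X$. Let such an $X$ contain $p$ vertices of degree $1$, and let $q$ edges leave it. Then $2|E[X]|=3|X|-(2p+q)$, so $2p+q$ is odd. The path assumption excludes $(p,q)=(0,1)$. Hence $|E[X]|/3\le(|X|-1)/2$.

The constant vector $1/3$ is therefore a convex combination of matchings. Each of them covers every vertex of degree $3$, and one has weight at least $w(EH)/3$. A weighted matching algorithm finds a heaviest matching covering these vertices. □

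## 3 Geometric duality

We give each inner node $x$ a subtree $C_x$, its *core*, and a radius $r_x$. For a cost $a\ge0$, let $\tau(a)$ be the optimal value of

$$\begin{array}{ll}\text{Min.}&\displaystyle\sum_{x\in W}b(x)\bigl(\ell(C_x)+\kappa(x)r_x\bigr)\\ \text{s.t.}&d(C_x,C_y)\le r_x+r_y+a(xy)\quad(xy\in EG),\\&C_x\text{ is a subtree},\ r_x\ge0\quad(x\in W),\\&C_{\hat s}=R_s,\ r_{\hat s}=0\quad(s\in S).\end{array}\tag{3.1}$$

This section proves the following bounds. Section 4 will show that they are tight.

**Proposition 3.1.**

1. *Every packing has profit at most $\tau(a)$.*
2. *The maximum of (1.1) is at most the cost of any feasible subtree map.*
3. *Some feasible half-integral subtree map has cost at most $\tau(0)$. It can be chosen integral if $k$ takes only the values $2$ and $\infty$.*

### 3.1 Weak duality

Let $(C,r)$ be feasible for (3.1), and let $T$ be an $S$-tree in $G$. Take the cores of its inner nodes, together with a shortest segment between $C_x$ and $C_y$ for each $xy\in ET$. Their union is connected and meets $R_s$ for all $s\in S_T$. Therefore

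$$\mu(S_T)-a(ET)\le\sum_{x\in VT\cap W}\bigl(\ell(C_x)+\kappa(x)r_x\bigr).$$

Summing over a packing proves Proposition 3.1 (1).

For (2), let $F$ be feasible and let $T$ be an $S$-tree in $(V,E)$. For each $xy\in ET$, take a shortest segment between $F(x)$ and $F(y)$, and assign its ends to $x$ and $y$. To each $s\in S_T$ also assign a point of $F(s)\cap R_s$. Node $x$ receives at most $k(x)$ points, all in $F(x)$. The segments and the subtrees spanned by these point sets have a connected union, so

$$\mu(S_T)\le\sum_{x\in VT}\operatorname{diam}_{k(x)}F(x)+\sum_{xy\in ET}d(F(x),F(y)).$$

Summing again proves (2).

### 3.2 Embedding into a box

In this subsection the edges $g$ of $\Gamma$ may have arbitrary positive lengths. Fix a root vertex $o$, and let $\Omega:=\prod_g[0,\ell(g)]$, with the $l_1$-distance $d_1$. The map $\iota(p):=(\ell([o,p]\cap g))_g$ embeds $\Gamma$ isometrically in $\Omega$.

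A *box* is a product $B=\prod_g[\alpha_g,\beta_g]\subseteq\Omega$, and its size is $\ell(B):=\sum_g(\beta_g-\alpha_g)$. For a subtree $C$, let $\square C$ be the smallest box containing $\iota(C)$. Its side in coordinate $g$ has length $\ell(C\cap g)$, so $\ell(\square C)=\ell(C)$.

The next lemma is an explicit form of the injectivity of trees as diversities [3].

**Lemma 3.2.** *There is a map $\rho:\Omega\to\Gamma$ such that $\rho\circ\iota$ is the identity and, for every box $B$, the image $\rho(B)$ is a subtree with $\ell(\rho(B))\le\ell(B)$. This image can be computed in strongly polynomial time. Moreover, $\rho$ is nonexpansive and $\rho(\square C)=C$ for every subtree $C$.*

*Proof.* We use induction on the number of edges; a single vertex is trivial. Let $g=vw$ be an edge with $w\ne o$ a leaf. Let $\Gamma'$ be the tree without this edge, and let $\rho'$ be its map. For $p\in\Gamma'$ and $0\le t\le\ell(g)$, let $\sigma_t(p)$ be the point of $[p,w]$ at distance $t$ from $p$. Define

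$$\rho(z',t):=\sigma_t(\rho'(z')).$$

Then $\rho\circ\iota$ is the identity.

Let $B=B'\times[\alpha,\beta]$ and $C'=\rho'(B')$, and let $q$ be the point of $C'$ nearest to $w$. Every segment $[p,w]$ with $p\in C'$ passes through $q$. Hence

$$\rho(B)=\sigma_\alpha(C')\cup[\sigma_\alpha(q),\sigma_\beta(q)].$$

The map $\sigma_\alpha$ is an isometry on each segment of $C'$ directed toward $w$. So $\rho(B)$ is a subtree of length at most $\ell(C')+\beta-\alpha\le\ell(B)$. It is spanned by $\sigma_\beta(q)$ and the $\sigma_\alpha$-images of $q$ and of the leaves of $C'$, which gives the algorithm.

Applying the length bound to the box spanned by two points shows that $\rho$ is nonexpansive. Finally, $\rho(\square C)$ is a subtree containing $C$ and no longer than $C$, so it equals $C$. □

An edge of $G$ is *tight* if its constraint in (3.1) holds with equality.

**Lemma 3.3.** *An optimal solution $(C,r)$ of (3.1) exists and can be found in strongly polynomial time. There is $\zeta:EG\to\mathbf R_+$, zero on non-tight edges, such that $(C,r)$ minimizes*

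$$L(C,r):=\sum_{x\in W}b(x)\bigl(\ell(C_x)+\kappa(x)r_x\bigr)+\sum_{xy\in EG}\zeta(xy)\bigl(d(C_x,C_y)-r_x-r_y-a(xy)\bigr)$$

*over all choices of cores and nonnegative radii at the inner nodes.*

*Proof.* In (3.1), replace the cores by boxes $B_x$, the distance $d$ by $d_1$, and $R_s$ by $\square R_s$. We have

$$d_1(B,B')=\sum_g\max\{0,\ \alpha_g-\beta'_g,\ \alpha'_g-\beta_g\}.$$

With one auxiliary variable for each such maximum, we obtain a linear program of polynomial size with a $\{0,\pm1\}$ matrix. It is feasible and bounded, and Tardos' algorithm [22] finds an optimum $(B,r)$ in strongly polynomial time.

The operations $\square$ and $\rho$ carry feasible solutions of either problem to the other without increasing the cost. So the program has value $\tau(a)$, and $C_x:=\rho(B_x)$ gives an optimum of (3.1).

Let $\zeta$ consist of optimal dual multipliers of the edge constraints of the program. Its Lagrangian is at least $\tau(a)$ for all boxes and radii. Applying $\square$ shows that $L\ge\tau(a)$ everywhere. At the optimum $(C,r)$, the first sum in $L$ is $\tau(a)$ and each term of the second is nonpositive. These terms therefore vanish, and $L(C,r)=\tau(a)$. □

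### 3.3 Rounding

We prove Proposition 3.1 (3). For a map $p:EG\to\Gamma$ with $p(s\hat s)\in R_s$ for all $s$, put $P_x:=\{p(e)\mid e\in\delta x\}$ and

$$\Phi(p):=\sum_{x\in W}b(x)\operatorname{diam}_{k(x)}[P_x].$$

Set $F(x):=[P_x]$ for $x\in V$, and give discarded nodes an arbitrary vertex. This subtree map is feasible. Its cost is at most $\Phi(p)$, because the term of the node subdividing $xy$ is at least $c(xy)d(F(x),F(y))$.

Take an optimum $(C,r)$ of (3.1) for $a=0$. For each $xy\in EG$, choose $p(xy)$ within distance $r_x$ of $C_x$ and within distance $r_y$ of $C_y$. Any $\kappa(x)$ or fewer points of $P_x$ span length at most $\ell(C_x)+\kappa(x)r_x$. Thus $\Phi(p)\le\tau(0)$.

We round $p$ by the bipartite scheme of [15, 9]. If $k$ takes only the values $2$ and $\infty$, let $\Delta:=\Gamma$ and $h:=1$, and properly color the vertices black and white. Otherwise let $\Delta$ be $\Gamma$ with every edge bisected, let $h:=1/2$, and color exactly the original vertices black.

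For $\theta\in(0,h)$, *mark* on each edge of $\Delta$ the point at distance $\theta$ from its black end. We exclude the finitely many $\theta$ for which some $p(e)$ is marked. Let $\varphi_\theta$ send an unmarked point to the unique vertex of $\Delta$ reachable without crossing a mark. Then $\varphi_\theta(p(s\hat s))\in R_s$.

Let $\ell_\theta(F)$ be $h$ times the number of marks in $F$. Its average over $\theta$ is $\ell(F)$. For a finite set $X$ of unmarked points, an edge of $\Delta$ lies in $[\varphi_\theta(X)]$ exactly when its mark lies in $[X]$. Hence

$$\ell([\varphi_\theta(X)])=\ell_\theta([X]).\tag{3.2}$$

Fix $x\in W$ such that $[P_x]$ is not a point. Let $p_1,\dots,p_n$ be a greedy ordering of its leaves, and put $j:=\min\{k(x),n\}$. We claim that $[p_1,\dots,p_j]$ also maximizes $\ell_\theta$ among subtrees spanned by $j$ leaves. This is clear if $j=n$. Otherwise we use the following fact. On segments starting at a vertex of $\Delta$, the quantity $\ell_\theta$ is a nondecreasing function of the length, and this function depends only on the color of the starting vertex.

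For a third leaf $p'$, the median $q$ of $p_1,p_2,p'$ is a branch vertex of $\Gamma$, and $d(q,p')\le d(q,p_i)$ for $i=1,2$. These inequalities persist for $\ell_\theta$. So $p_1,p_2$ remain mutually farthest, which proves the claim for $j=2$.

If $2<j<n$, then $\Delta$ is the bisected tree and all branch vertices are black. Each later greedy step compares segments that start at branch vertices. The ordering is therefore greedy for $\ell_\theta$, and hence for the positive lengths $\ell_\theta+\eta\ell$ with $\eta>0$. Lemma 2.1 and $\eta\to0$ prove the claim.

By the claim and (3.2),

$$\operatorname{diam}_{k(x)}[\varphi_\theta(P_x)]\le\ell_\theta([p_1,\dots,p_j]).$$

The right side has average $\operatorname{diam}_{k(x)}[P_x]$. Thus the average of $\Phi(\varphi_\theta\circ p)$ is at most $\tau(0)$, and some $\theta$ gives the required subtree map. This completes the proof of Proposition 3.1.

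## 4 Half-integral minimum cost packings

**Theorem 4.1.** *In the setting of Theorem 1.1, let $a:EG\to\mathbf Q_+$ be a cost. The maximum profit of a packing is $\tau(a)$. A half-integral optimal packing with $O(|EG|)$ distinct trees can be found in strongly polynomial time.*

Until the last step of the proof, we assume that $a$ is positive. Fix an optimum $(C,r)$ from Lemma 3.3. Delete the non-tight edges of $G$, keeping $\kappa$ unchanged. For each remaining edge $e=xy$, the shortest segment $I_e$ between $C_x$ and $C_y$ has length

$$\ell(I_e)=r_x+r_y+a(e)>0.$$

Its end in $C_x$ is the *gate* of $e$ at $x$. For an inner node $x$, partition $\delta x$ into *parts*: $xy$ and $xy'$ are in the same part if $C_y$ and $C_{y'}$ lie in the same component of $\Gamma\setminus C_x$. Edges in one part have the same gate. If $C_x$ is not a point and $v$ is one of its leaves, let $L_{x,v}$ be the set of edges with gate $v$ at $x$. It is a union of parts.

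Let $\mathcal Q$ be the polytope of all $\zeta\ge0$ that satisfy, at each inner node $x$,

$$\zeta(\delta x)\le\kappa(x)b(x),\quad\text{with equality if }r_x>0,\tag{4.1}$$

$$\zeta(U)\le b(x)\quad\text{for each part }U,\tag{4.2}$$

$$\zeta(L_{x,v})\ge b(x)\quad\text{for each leaf }v\text{ of }C_x,\text{ if }C_x\text{ is not a point},\tag{4.3}$$

$$\zeta(U)\le\zeta(\delta x\setminus U)\quad\text{for each part }U,\text{ if }C_x\text{ is a point}.\tag{4.4}$$

**Lemma 4.2.** *$\mathcal Q$ is nonempty. Every vertex $\zeta$ of $\mathcal Q$ is half-integral, and $\zeta(\delta x)$ is an integer for all $x\in W$.*

*Proof.* Take the multipliers $\zeta$ of Lemma 3.3. Minimality of $L$ in $r_x$ gives (4.1). Now change $C_x$ by a small length $\epsilon>0$.

- Extending it into the component of a part $U$ changes $L$ by $\epsilon(b(x)-\zeta(U))$.
- Shortening it at a leaf $v$ changes $L$ by $\epsilon(\zeta(L_{x,v})-b(x))$.
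- If it is a point, moving it into the component of $U$ changes $L$ by $\epsilon(\zeta(\delta x\setminus U)-\zeta(U))$.

All these changes are nonnegative, so $\zeta\in\mathcal Q$.

Now let $\zeta$ be a vertex, and restrict all variables to its support. Then $\zeta$ is the unique solution of its active constraints among (4.1)–(4.4). We claim that those at a node $x$ are equivalent to equations with pairwise disjoint supports, coefficients $\pm1$, and integer right sides. We may assume $\zeta(\delta x)>0$.

If no constraint (4.4) is active at $x$, the active sets form a laminar family. Subtracting from each set its maximal proper subsets in the family proves the claim.

Otherwise $\zeta(U)=\zeta(\delta x\setminus U)=t$ for some part $U$, where $0<t\le b(x)$. Any other part has value at most $t$, with equality only if it coincides with $\delta x\setminus U$ on the support. If $t<b(x)$, the only active equation is therefore $\zeta(U)-\zeta(\delta x\setminus U)=0$. If $t=b(x)$, the active system is equivalent to $\zeta(U)=b(x)$ and $\zeta(\delta x\setminus U)=b(x)$. The claim follows.

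Let $E^\circ$ be the set of edges with nonintegral value. Each of them occurs in at most two of our equations, at most one at each end. An equation that meets $E^\circ$ contains at least two edges of $E^\circ$. By uniqueness, at least $|E^\circ|$ equations meet $E^\circ$. Counting incidences shows that all these bounds are equalities.

The equations thus arrange $E^\circ$ in cycles, with $\zeta(e')\equiv\pm\zeta(e)\pmod1$ for consecutive edges. The product of the signs around a cycle is $-1$, since otherwise the homogeneous system would have a nonzero solution. Hence $2\zeta(e)\in\mathbf Z$. The equations at $x$ pair up the edges of $E^\circ\cap\delta x$, so $\zeta(\delta x)\in\mathbf Z$. □

Fix a vertex $\zeta$ of $\mathcal Q$, and take $z(e):=2\zeta(e)$ *copies* of each edge $e$. Copies inherit gates and parts. For a copy $e$ of $xy$, put $r(e):=r_x+r_y$. By (4.1),

$$\sum_{\text{copies }e}r(e)+2\sum_{x\in W}b(x)\ell(C_x)=2\tau(a).\tag{4.5}$$

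A *junction* at $x$ is a set of at least $2$ and at most $\kappa(x)$ copies at $x$ that lie in pairwise different parts. Its *span* is the subtree of $C_x$ spanned by its gates.

A walk in $G$ is *straight* if its intermediate nodes are inner and, at each of them, its two consecutive edges lie in different parts. The *curve* of the walk runs through the segments $I_e$ in order, joining consecutive gates inside the cores. For a straight walk this curve never turns back, so it is a segment of $\Gamma$. It leaves the first core immediately and enters the last core only at its end. Consequently:

> **(4.6)** The end nodes of a straight walk with at least one edge have disjoint cores, and every subtree meeting both cores contains its curve. In particular, a straight walk repeats no node.

**Lemma 4.3.** *Let $M$ be a set of copies. Suppose that, at each inner node $x$, the incident copies in $M$ are partitioned into $n_x$ junctions. Then $M$ decomposes into $S$-trees, exactly $n_x$ of which contain $x$. Their total profit is at least $\sum_{e\in M}r(e)$ plus the total length of the spans of the junctions.*

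*Proof.* Form a graph with edge set $M$. It has one vertex for each junction, and a separate vertex for each end of a copy at a node $\hat s$. Its paths and cycles project to straight walks. By (4.6), each component is a tree that maps injectively into $G$, and so is an $S$-tree $T$.

Glue the segments $I_e$ $(e\in ET)$ and the spans of the junctions of $T$ at the gates, following $T$. This gives an abstract metric tree $Y$ with a natural map to $\Gamma$. The leaves of $Y$ correspond to the terminals in $S_T$. Every arc of $Y$ extends to an arc between two leaves, and such an arc is mapped isometrically onto the curve of a straight walk. Hence $Y$ embeds in $\Gamma$.

By (4.6), a subtree meeting all $R_s$ with $s\in S_T$ contains all these curves. Thus $\mu(S_T)\ge\ell(Y)$. Since $\ell(I_e)-a(e)=r(e)$, the bound follows. □

**Lemma 4.4.** *The copies at an inner node $x$ can be partitioned into $N_x:=\min\{2b(x),z(\delta x)/2\}$ junctions with the following properties.*

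1. *If $C_x$ is not a point, then $N_x=2b(x)$ and every junction has a copy with gate $v$ for each leaf $v$ of $C_x$.*
2. *The junctions can be grouped into couples of equal size, except for one junction of size $2$ when $N_x$ is odd.*

*Proof.* Write $D=z(\delta x)$ and $N=N_x$. By Lemma 4.2, $D$ is even. If $N=0$, then $D=0$ by (4.1), and the assertions follow from (4.3). Assume $N>0$.

List the copies so that the copies of each edge, of each part, and of each $L_{x,v}$ are consecutive. Deal them cyclically into $N$ sets, as in the wrap-around rule [17]. We have $2N\le D\le\kappa(x)N$, so every set has between $2$ and $\kappa(x)$ elements.

If $C_x$ is a point, each part has at most $N$ copies by (4.2) and (4.4). Otherwise $C_x$ has at least two leaves, and (4.3) gives $D\ge4b(x)$ and $N=2b(x)$. Then each part has at most $N$ copies, and each $L_{x,v}$ has at least $N$. So the sets are junctions satisfying (1).

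Exactly $D\bmod N$ of them are larger by one than the rest. If $N$ is even, this number is even. If $N$ is odd, then $N=D/2$ and all junctions have size $2$. This gives (2). □

*Proof of Theorem 4.1.* Let $a$ be positive. Apply Lemma 4.3 to all copies and to the junctions of Lemma 4.4. Each junction at $x$ has span $C_x$. By (4.5), the resulting trees have total profit at least $2\tau(a)$. Giving each the value $1/2$ yields a packing, which is optimal by Proposition 3.1 (1).

For the algorithm, find a vertex of $\mathcal Q$ by [22]; the constraint matrix has entries $0,\pm1$. The copies need not be listed. As sets of edges, the junctions at $x$ have at most $|\delta x|+1$ types. Their multiplicities are determined by the partial sums of $z$ modulo $N_x$, and these sums are at most $\kappa(x)N_x$.

Start with a type of positive multiplicity. Across each of its edges with an inner far end, choose a type of positive multiplicity containing that edge, and continue. Such a type exists because the edge has the same total multiplicity at both ends. By (4.6), no node is reached twice. Record the resulting tree, and subtract the least multiplicity involved from all its types. Each round exhausts a type, so there are $O(|EG|)$ rounds.

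Finally, let $a\ge0$ be arbitrary, and put $K:=\sum_{x\in W}\kappa(x)b(x)$. Increasing all inner radii by $\epsilon$ shows that

$$\tau(a+\epsilon)\ge\tau(a)-\epsilon K.\tag{4.7}$$

A half-integral optimum for $a+\epsilon$ thus has profit at least $\tau(a)-\epsilon K$ for $a$. There are finitely many half-integral packings, so one of them has profit $\tau(a)$.

Let $\nu$ be the product of the denominators of $a$. Profits of half-integral packings are multiples of $1/(2\nu)$. Hence the single choice

$$\epsilon:=1/(\nu(2K+1))\tag{4.8}$$

already gives an optimum for $a$. □

*Proof of Theorem 1.1 (1) and (2).* Combine Theorem 4.1 for $a=0$ with Proposition 3.1. It remains to compute the subtree map. The function $\theta\mapsto\Phi(\varphi_\theta\circ p)$ of Section 3.3 is constant between consecutive excluded values. It is at least $\tau(0)$ and has average at most $\tau(0)$. So every non-excluded $\theta$ gives an optimum. □

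## 5 Integral packings

### 5.1 The ratio 2/3

The case $a=0$ of the next theorem is Theorem 1.1 (3).

**Theorem 5.1.** *In the setting of Theorem 4.1, an integral packing of profit at least $\frac23\tau(a)$ exists and can be found in strongly polynomial time.*

We first assume that $a$ is positive, and keep the notation of Section 4. Call each couple of junctions in Lemma 4.4 (2), and the possible single junction, a *slot*. There are $\lceil N_x/2\rceil\le b(x)$ slots at $x$. We shall select copies so that each slot contains either no selected copy or a set of selected copies forming one junction. Lemma 4.3 then gives an integral packing.

**Pairs.** Consider a couple of junctions $A,A'$ of size $j$ at $x$. Match $A$ with $A'$ into $j$ *pairs* as follows.

1. Match any two copies that lie in the same part.
2. If $C_x$ is not a point, consider each leaf $v$ that has no pair with gate $v$ yet. Match a copy in $A$ and a copy in $A'$, both with gate $v$. They exist by Lemma 4.4 (1), and they are still unmatched.
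3. Match the remaining copies arbitrarily.

Copies in different pairs lie in different parts. If $C_x$ is not a point, fix for each leaf $v$ a pair $\Pi_v$ whose two gates are $v$.

**Gadgets.** We build a multigraph $H$ in which every copy is an edge. Each end of a copy at a node $\hat s$ becomes a separate vertex of degree $1$. Each slot is replaced by a gadget to which its copies are attached. For a couple at $x$ we also choose an *anchor* $m\in C_x$.

**(a)** For a single junction $\{e,e'\}$, take two vertices joined by two parallel edges. Attach $e$ to one and $e'$ to the other.

**(b)** For a couple with $j=2$, take two adjacent vertices and attach one pair to each. Let $m$ be any point of $C_x$.

For a couple with $j\ge3$, choose three *main* pairs, including as many pairs $\Pi_v$ as possible. Attach each other pair to a vertex of its own, and join that vertex to a new vertex of degree $1$. The main pairs are treated in one of two ways.

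**(c)** Suppose that within each main pair the two gates agree. Attach each main pair to a vertex of its own, and join these three vertices to a new center. Let $m$ be the median of the three gates.

**(d)** Otherwise $C_x$ is a segment $[v,v']$, and the main pairs are $\Pi_v$, $\Pi_{v'}$ and a pair $\{e,e'\}$ with different gates. Name them so that the gate of $e$ is nearer to $v$. Attach $\Pi_v\cup\{e\}$ to one vertex and $\Pi_{v'}\cup\{e'\}$ to another, with no edge between the two. Let $m$ be the gate of $e$.

All vertices of $H$ have degree $1$ or $3$.

**Lemma 5.2.** *Every edge of $H$ lies on a path joining two vertices of degree $1$.*

*Proof.* A *passage* through a gadget is a path that enters by a copy and either leaves by a copy in a different part or ends at a vertex of degree $1$. Every edge in or attached to a gadget lies on a passage. In (a), go from $e$ to $e'$ by either parallel edge. In (b) and (c), go between two different pairs. In (d), go from $\Pi_v$ to $e$, or from $\Pi_{v'}$ to $e'$. From a pair that is not main, go to its vertex of degree $1$.

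Start with a passage containing the given edge, and extend it at both ends by further passages as long as possible. The copies traversed project to a straight walk in $G$. By (4.6), no gadget is visited twice. So the process ends with a path whose ends have degree $1$. □

**Lemma 5.3.** *Let a matching of $H$ cover all vertices of degree $3$, and let $M$ be the set of copies in it. In each slot, the copies of $M$ form a junction or the empty set. If they form a junction in a couple, its span contains the anchor.*

*Proof.* In (a), the matching takes both copies or neither. In (b), it takes one copy from each pair or none. If $C_x$ is not a point in this case, then it is a segment $[v,v']$ and the pairs are $\Pi_v$ and $\Pi_{v'}$. So the span is $C_x$.

In (c), the center is matched to one of its three neighbors. Hence exactly two main pairs contribute, with one copy each. The segment between their gates contains the median $m$.

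In (d), each of the two vertices contributes one copy. One gate lies in $[v,m]$ and the other in $[m,v']$. The two copies lie in different parts; for $e$ and $e'$ this holds because their gates differ.

In (c) and (d), each of the other $j-3$ pairs contributes at most one copy. So there are between $2$ and $j\le\kappa(x)$ copies, all in different parts. □

*Proof of Theorem 5.1.* Let $a$ be positive. We define a weight $w$ on $H$. Give each copy $e$ the weight $r(e)$, and all other edges weight $0$.

Next consider each couple at a node $x$ whose core is not a point. The core is the union of the segments $[m,v]$ over its leaves $v$. Removing from each segment its overlap with the earlier ones, we obtain segments $J_v\subseteq[m,v]$ that cover $C_x$ and overlap in length zero. Add a *bonus* $\ell(J_v)$ to each of the two copies in $\Pi_v$.

The bonuses of one couple sum to $2\ell(C_x)$, and there are $b(x)$ couples at such a node. By (4.5), $w(EH)=2\tau(a)$. Lemmas 2.2 and 5.2 give a matching that covers all vertices of degree $3$ and has weight at least $\frac23\tau(a)$.

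This matching contains at most one copy of each $\Pi_v$. If it contains one, then by Lemma 5.3 the span of the junction in that slot contains $[m,v]\supseteq J_v$. So the length of each span is at least the sum of the bonuses collected from its slot. Lemma 4.3 now gives an integral packing of profit at least $\frac23\tau(a)$.

For arbitrary $a\ge0$, apply this to $a+\epsilon$ with $\epsilon$ as in (4.8). By (4.7), the profit for $a$ exceeds $\frac23\tau(a)-\frac1{3\nu}$. Both this profit and $\frac23\tau(a)$ are multiples of $1/(3\nu)$. Hence the profit is at least $\frac23\tau(a)$.

The graph $H$ has $O(K)$ edges, so it remains to reduce the capacities. Compute a half-integral optimum $\lambda$ with $t=O(|EG|)$ trees by Theorem 4.1. By optimality, each of its trees has nonnegative profit. Set aside the integral packing $\lfloor\lambda\rfloor$, and let $b'(x)$ be the smaller of $t$ and the capacity left at $x$.

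The packing $\lambda-\lfloor\lambda\rfloor$ is feasible for $b'$. The construction above, applied to $b'$, takes strongly polynomial time and recovers at least $2/3$ of its profit. Adding $\lfloor\lambda\rfloor$ completes the proof. □

### 5.2 Unrestricted branching

We prove Theorem 1.1 (4). The argument follows the reduction step for element-connectivity of Hind and Oellermann [8] and Chekuri and Korula [5]. Here $G$ is again the whole graph of Section 2.

For an edge $g$ of $\Gamma$, let $S_g^-$ and $S_g^+$ be the sets of terminals whose subtrees lie entirely on one side of $g$ and on the other side, respectively. A set $A\subseteq S$ *crosses* $g$ if it meets both.

The weight $\mu(A)$ is the number of edges crossed by $A$. Indeed, a shortest subtree $F$ meeting all $R_s$ $(s\in A)$ contains every crossed edge. Conversely, if $F$ is not a point, each of its leaves is the only point of $F$ in some $R_s$ with $s\in A$. So $F$ is integral and all its edges are crossed.

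Replace each inner node $x$ of $G$ by $b(x)$ twins, and drop the nodes $\hat s$. Label the twins of each terminal $s$ by $s$. In a graph whose nodes carry sets of labels, a *$g$-separation* is a pair $(X,Y)$ of node sets covering the graph such that:

- no edge joins $X\setminus Y$ to $Y\setminus X$;
- nodes with a label in $S_g^-$ lie in $X$, and nodes with a label in $S_g^+$ lie in $Y$.

Its *order* is $|X\cap Y|$. Let $\omega_g$ be the minimum order.

Spread each tree of a packing uniformly over the twins of its nodes. Each twin then has load at most $1$. Every tree $T$ with $S_T$ crossing $g$ meets $X\cap Y$, so these trees have total value at most $\omega_g$. The maximum of (1.1) is thus at most $\sum_g\omega_g$.

We claim that any edge $xy$ can be deleted, or contracted with labels merged, without lowering any $\omega_g$. Suppose that deletion lowers $\omega_g$ and contraction lowers $\omega_{g'}$. Name the sides so that $S_g^-\subseteq S_{g'}^-$ and $S_{g'}^+\subseteq S_g^+$.

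After deletion there is a $g$-separation $(X,Y)$ of order less than $\omega_g$. It is not a separation before deletion, so we may assume $x\in X\setminus Y$ and $y\in Y\setminus X$. After contraction there is a $g'$-separation of order less than $\omega_{g'}$, and it must have the contracted node in both sets. Expanding that node gives a $g'$-separation $(X',Y')$ of order at most $\omega_{g'}$ with $x,y\in X'\cap Y'$.

Now $(X\cap X',Y\cup Y')$ is a $g$-separation and $(X\cup X',Y\cap Y')$ is a $g'$-separation. The edge $xy$ violates neither, since both its ends lie in $X'\cap Y'$. Their orders sum to $|X\cap Y|+|X'\cap Y'|<\omega_g+\omega_{g'}$, a contradiction.

Apply the claim until no edge remains. For each $g$, at least $\omega_g$ of the remaining nodes then have a label set crossing $g$. These nodes come from disjoint connected sets of twins. For each node whose label set $A$ has at least two elements, project its set of twins to $G$, add the nodes $\hat s$ $(s\in A)$, and take a minimal tree connecting them. Since $k\equiv\infty$, this is an $S$-tree. These trees form an integral packing of value at least $\sum_g\omega_g$, which is therefore optimal. □

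## 6 Concluding remarks

**The gap for larger branching bounds.** Consider (1.1) with a constant bound $k$. The worst ratio between the fractional and integral optima is $3/2$ for $k=2$ and $1$ for $k=\infty$. For the other values, Example 3 and Theorem 1.1 place it between $3k/(3k-1)$ and $3/2$. We do not know its exact value.

**Combinatorial algorithms.** Our algorithms use linear programming for the box problem and for a vertex of $\mathcal Q$. They are not intended to compete with the running times known for free multiflows. It would be interesting to extend the descent methods of [10, 11] to the cores and radii of (3.1).
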